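\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\II}{\mathbb I}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\err}{\mathrm{err}}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{No Index Can Serve Two Masters: When Optimal R-values Exist for Overlapping Protected Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In fairness-adjusted selective classification, every individual receives one number, the R-value. Selecting those whose R-value is at most $\alpha$ bounds the false selection rate by $\alpha$ in each protected group. For disjoint groups, a single oracle R-value minimizes indecisions at all levels at once. We ask whether such an index exists when groups overlap. It exists for every distribution if and only if fairness for the groups implies fairness for their pairwise intersections and unions, and it is then an explicit isotonic regression. Otherwise, the use of a single index has a price. With $G$ groups, the best R-value makes a fraction of order $1/G$ of the optimal number of decisions in the worst case. For two protected attributes with $r$ and $s$ categories, this fraction is exactly $1/\max(r,s)$. If the protected attribute cannot be used in the decision, the minimax increase in the proportion of indecisions is exactly $1/e$, already for two disjoint groups.
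\end{abstract}

\section{Introduction}

Automated systems in lending, medicine and criminal justice usually deliver a score, and the cutoff is set by someone else. Institutions tolerate different error rates, and each may revise its tolerance over time. A fairness guarantee attached to a score should therefore hold at whichever cutoff is eventually chosen.

The fairness-adjusted selective inference (FASI) framework of Rava, Sun, James and Tong \cite{Rava} meets this need. It turns a confidence score into an \emph{R-value}. Individuals with R-value at most $\alpha$ are classified, the others receive an indecision, and the false selection rate (FSR) is controlled at $\alpha$ within every protected group. Their optimality theory shows that, for an oracle, this convenient format is free. Thresholding one R-value gives the fewest possible indecisions at every level.

That theory concerns disjoint groups. In practice several attributes are protected together, and a new difficulty appears. Suppose that women, men, the older and the younger are all protected, in the following population.
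\begin{center}
\begin{tabular}{lcccc}
\toprule
& \multicolumn{2}{c}{Older women} & Younger women & Younger men\\
\midrule
Number & 100 & 40 & 1500 & 500\\
Error probability & 0 & 0.35 & 0.16 & 0.12\\
\bottomrule
\end{tabular}
\end{center}
At $\alpha=10\%$ no younger person can be selected, and the unique optimal rule selects all 140 older women. At $\alpha=15\%$ the unique optimal rule selects everyone \emph{except} the 40 older women with error probability $0.35$. Relaxing the tolerance reverses a decision, which thresholding an index cannot do. An index that is optimal at $10\%$ must keep those 40 women at $15\%$, and this leaves room for only 700 younger women. Its indecision rate at $15\%$ is then at least $37\%$, against an optimum below $2\%$. No estimation error is involved.

This article asks which families of protected groups admit an optimal R-value, and how much is lost when they do not. To our knowledge the question has not been raised before. We make three contributions. Firstly, we characterize these families by a condition that can be checked on pairs of groups, and we give the optimal R-value in closed form (Theorems \ref{thm:exist} and \ref{thm:iso}). Secondly, we determine the worst-case loss from using a single index, exactly for two attributes and up to an absolute constant for any number of attributes or groups (Theorem \ref{thm:price}). Thirdly, we find the exact minimax loss when the index may not use the protected attribute (Theorem \ref{thm:blind}). Two supporting results show that inflating the level by a factor $e$ always makes up the loss when the attribute is available, and that a single index can be calibrated to control all group-wise FSRs in finite samples.

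Section \ref{sec:form} formulates the problem. Section \ref{sec:method} presents the results and relates them to earlier work, and Section \ref{sec:disc} discusses what remains open. All proofs are in the Supplementary Material.

\section{Problem Formulation}\label{sec:form}

Let $X$ be a feature vector, $Y\in\{1,2\}$ a label, and $A$ the full list of an individual's protected attributes. The values of $A$ form a finite set $\cA$, whose elements we call \emph{cells}. The protected groups are a family $\cG$ of $G$ nonempty subsets of $\cA$ that together cover $\cA$.

\subsection{Background: selective classification with an oracle}

As in \cite{Rava}, class $c$ may be assigned only when the error probability $\eta=\PP(Y\ne c\mid X,A)$ is below $1/2$. The two classes then have disjoint eligible populations and can be treated separately. We fix $c$ and condition on eligibility, so that $(A,\eta)$ has an arbitrary distribution $P$ on $\cA\times[0,1/2)$.

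A \emph{rule} $\phi=\phi(X,A)\in[0,1]$ gives the probability of selection, and its \emph{mass} is $|\phi|=\EE\phi$. We write $\EE[Z;E]$ for $\EE[Z\,\II(E)]$. A rule is \emph{$\alpha$-fair} if
\begin{equation}\label{fair}
\EE[\phi\,(\eta-\alpha);\,A\in g]\le 0\qquad\text{for all } g\in\cG .
\end{equation}
This says that the marginal FSR, $\PP(Y\neq c\mid \text{selected},A\in g)$, is at most $\alpha$ whenever it is defined. It is the constraint used in the optimality theory of \cite{Rava}. Let
\[
D(\alpha)=\max\{|\phi|:\phi\text{ is $\alpha$-fair}\}.
\]
The maximum is attained by weak$^*$ compactness. The smallest expected proportion of indecisions (EPI) at level $\alpha$ is $1-D(\alpha)$.

\subsection{R-values for overlapping groups}

Let $U$ be an independent uniform variable, available for randomization.

\begin{definition}
An \emph{R-value} is a statistic $R=R(X,A,U)$ such that selecting $\{R\le\alpha\}$ is $\alpha$-fair for every $\alpha>0$. It is \emph{optimal} if $\PP(R\le\alpha)=D(\alpha)$ for every $\alpha>0$. The \emph{retention} of $\cG$ is
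\[
\rho(\cG)=\inf_P\ \sup_R\ \inf_{\alpha>0}\ \frac{\PP(R\le\alpha)}{D(\alpha)},\qquad\text{with } 0/0=1 .
\]
\end{definition}

R-values always exist, since $\eta$ is one. The retention compares the best of them with a decision-maker who solves a new optimization problem at each level. Both know $P$ and obey the same constraints, so $\rho(\cG)$ isolates the cost of using a single index.

\section{Methodology and Theory}\label{sec:method}

\subsection{When an optimal R-value exists}

Call a set $s\subseteq\cA$ \emph{implied} if its indicator belongs to the cone
\[
K=\Big\{\sum_{g\in\cG}\lambda_g\one_g:\ \lambda_g\ge0\Big\}\subseteq\mathbb R^{\cA}.
\]
Every $\alpha$-fair rule satisfies the inequality in \eqref{fair} on every implied set. For instance, a union of disjoint groups is implied. Let $\cL$ be the smallest family that contains $\cG$ and $\emptyset$ and is closed under unions and intersections.

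\begin{theorem}\label{thm:exist}
The following are equivalent.
\begin{enumerate}
\item[(i)] An optimal R-value exists for every distribution $P$.
\item[(ii)] For all $g,h\in\cG$, both $g\cap h$ and $g\cup h$ are implied.
\item[(iii)] Every set in $\cL$ is implied.
\end{enumerate}
If (ii) fails, then for every $\alpha\in(0,1/2)$ there are a level $\alpha'>\alpha$ and a distribution with at most two atoms per cell for which the optimal rules at $\alpha$ and $\alpha'$ are unique and not nested.
\end{theorem}

Partitions satisfy (ii), and so do hierarchies, in which any two groups are nested or disjoint. Protecting sex and age separately does not. Crossing groups are nevertheless allowed. Suppose that all four sex--age cells are present and that we protect women, the younger, younger women and older men. Condition (ii) fails, but it holds once the group ``women or younger'' is also protected.

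To describe the optimal index, let $T$ be the quantile rank of $\eta$, with ties broken by $U$. Thus $T$ is uniform on $[0,1]$ and $\eta$ is a nondecreasing function of $T$. For $s\subseteq\cA$ put
\[
\err(s;t)=\PP(Y\ne c\mid A\in s,\ T\le t).
\]

\begin{theorem}\label{thm:iso}
If every set in $\cL$ is implied, then an optimal R-value is
\begin{equation}\label{Rstar}
R^*=\max_{g\in\cL:\,A\in g}\ \ \min_{h\in\cL:\,A\notin h}\ \err(g\setminus h;\,T).
\end{equation}
\end{theorem}

\subsection{Why isotonic regression appears}

Equation \eqref{Rstar} is the max--min formula of isotonic regression \cite{RWD}. To obtain an individual's R-value, apply that individual's own score as a cutoff in all cells, and compute the cell-wise error rates. Then fit to these rates the weighted isotonic regression whose upper sets are $\cL$, with the selected masses as weights. The R-value is the fitted value in the individual's cell.

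For a partition into cells there is no order restriction. Then $R^*=\err(\{A\};T)$, which is the oracle theoretical R-value of \cite{Rava}, up to tie-breaking. If a minority $g$ and the whole population are protected, then
\[
R^*=\begin{cases}\max\{\err(g;T),\,\err(\cA;T)\},&A\in g,\\
\min\{\err(\cA\setminus g;T),\,\err(\cA;T)\},&A\notin g.\end{cases}
\]

The intuition is that individuals with $\eta<\alpha$ earn an error budget for their groups, and individuals with $\eta>\alpha$ spend it. Under (iii), budget passes between cells along a fixed order, and an extra unit anywhere can only help everyone. When groups cross without (ii), their budgets can act as complements. In the introductory example, a younger woman needs budget from both ``women'' and ``younger''. Once the second becomes available, she competes with the older women for the first.

\subsection{The price of a single index}

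Let $\Delta$ be the largest number of cells in a group.

\begin{theorem}\label{thm:price}
There is an absolute constant $\kappa>0$ such that the following hold.
\begin{enumerate}
\item[(a)] Every family satisfies $\rho(\cG)\ge\max\{1/\Delta,\ \kappa/G\}$.
\item[(b)] For every $G$, some family of $G$ groups has $\rho(\cG)=1/G$.
\item[(c)] Suppose that $\cA$ is the product of $d\ge2$ attributes with $2\le r_1\le\dots\le r_d$ categories, and that the groups are the $G=\sum_i r_i$ categories. Then
\[
\frac{\kappa}{G}\ \le\ \rho(\cG)\ \le\ \frac{1}{1+\sum_{i\ge2}(r_i-1)}\ \le\ \frac2G .
\]
For $d=2$, $\rho(\cG)=1/\max(r_1,r_2)$.
\end{enumerate}
\end{theorem}

With two binary attributes, a single index can thus forfeit half of the attainable decisions, and never more. With many attributes $\Delta$ grows exponentially in $d$, but the price is governed only by the total number of categories. The bound $\kappa/G$ is the hardest part of the theorem.

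The loss can also be measured in error level. On that scale it is bounded regardless of the number of groups.

\begin{proposition}\label{prop:e}
For every $\cG$ and $P$, some R-value satisfies $\PP(R\le e\alpha)\ge D(\alpha)$ for all $\alpha>0$.
\end{proposition}

\begin{remark}
One can always restore (ii) by protecting every cell and using the R-value of \cite{Rava}. This gives a valid index for $\cG$, but it may be far from the best one. In the introductory example it makes 640 decisions at $\alpha=15\%$, whereas another index makes 1340 and does equally well at $10\%$.
\end{remark}

\subsection{R-values without the protected attribute}

Rava et al.\ also consider reduced covariate classifiers, which do not see $A$. Suppose that rules must be functions of $X$, that eligibility means $\PP(Y\ne c\mid X)<1/2$, and that \eqref{fair} must still hold. Let $D^\circ(\alpha)$ be the largest mass of such a rule. Call an R-value \emph{blind} if it depends only on $(X,U)$. Even disjoint groups now carry a price.

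\begin{theorem}\label{thm:blind}
For two disjoint groups,
\[
\sup_P\ \inf_{R\ \mathrm{blind}}\ \sup_{\alpha>0}\ \{D^\circ(\alpha)-\PP(R\le\alpha)\}=\frac1e ,
\]
where $P$ ranges over the laws of $(X,A,Y)$. The upper bound holds for every family $\cG$. Moreover, for two disjoint groups, blind R-values cannot guarantee any positive fraction of $D^\circ(\alpha)$ at all levels.
\end{theorem}

The benchmark $D^\circ$ is itself blind. The additional $37$ percentage points of EPI are therefore due to the single index, on top of any cost of ignoring $A$.

\subsection{A data-driven R-value and FSR control}

We next check that the population theory carries over to black-box scores. Let $\hat S$ be a trained confidence score for class $c$. Let cell $a$ contain calibration and test sets $\cD^{cal}_a$ and $\cD^{test}_a$, of sizes $n_a$ and $m_a$, and put $\cD_g^{test}=\bigcup_{a\in g}\cD_a^{test}$. For $j\in\cD^{test}_a$ define
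\[
p_j=\frac{1+\#\{i\in\cD_a^{cal}:\hat S_i\ge\hat S_j,\ Y_i\ne c\}}{n_a+1}.
\]
Fix a finite set $\Lambda\subset(0,1)$ of levels. Using only the training data, choose \emph{shares} $\theta_{g,a}(\alpha)\ge0$ with $\sum_{a\in g}\theta_{g,a}(\alpha)\le\alpha$. An increasing chain $(\cS_\alpha)_{\alpha\in\Lambda}$ of subsets of $\{j:\hat S_j>1/2\}$ is \emph{admissible} if
\begin{equation}\label{adm}
m_{A_j}\,p_j\le\theta_{g,A_j}(\alpha)\,|\cS_\alpha\cap\cD^{test}_g|
\quad\text{for all }\alpha\in\Lambda,\ g\in\cG,\ j\in\cS_\alpha\cap\cD_g^{test}.
\end{equation}
Unions of admissible chains are admissible, so there is a largest one, $(\hat\cS_\alpha)$. To find it, start with all eligible individuals at every level. Whenever $j$ violates \eqref{adm} at some level, delete $j$ at that level and at all lower ones. Set $\hat R_j=\min\{\alpha\in\Lambda:j\in\hat\cS_\alpha\}$, with $\min\emptyset=1$. When the groups are the cells and $\theta=\alpha$, this is FASI with cutoffs restricted to scores above $1/2$.

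\begin{assumption}\label{as}
Given the training data and the cell memberships, the joint law of the calibration and test data is invariant under permutations within cells.
\end{assumption}

\begin{proposition}\label{prop:fs}
(a) Under Assumption \ref{as}, for every $g\in\cG$ and $\alpha\in\Lambda$,
\[
\EE\left[\frac{\#\{j\in\cD_g^{test}:\hat R_j\le\alpha,\ Y_j\ne c\}}{\#\{j\in\cD_g^{test}:\hat R_j\le\alpha\}\vee1}\right]\le\alpha .
\]
(b) Let the data be i.i.d., with the score and shares fixed. Let $s_a(\alpha)\ge1/2$ be cutoffs that are nonincreasing in $\alpha$, and suppose that
\[
\theta_{g,a}(\alpha)>\PP\{A=a,\ Y\ne c\mid A\in g,\ \hat S>s_A(\alpha)\}
\]
whenever the right side is defined. As the calibration and test sizes grow, with probability tending to one, $\hat S_j>s_{A_j}(\alpha)$ implies $\hat R_j\le\alpha$ for all $j$ and all $\alpha\in\Lambda$.
\end{proposition}

Shares as in (b) exist whenever the cutoffs have marginal FSR strictly below $\alpha$ in each group. Any R-value can be put in cutoff form without losing mass, by selecting in increasing order of $\eta$ within each cell. So with a continuous oracle score and suitable shares, $\hat R$ asymptotically matches any population R-value read at level $(1-\varepsilon)\alpha$.

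\subsection{Connections to existing work}

The closest result is Theorem 2 of \cite{Rava}, which corresponds to the case of a partition in our Theorem \ref{thm:iso}. It extends the oracle theory of \cite{SunCai,CaiSun}, and the R-value descends from the q-value \cite{Storey}. Non-nested selection rules have been noticed in the ranking of heteroscedastic units \cite{GuKoenker,Gang}, where they do not arise from protected groups. Work on overlapping or hierarchical groups, including \cite{Kearns,pfilter,LiZhang,Salem,Aldirawi}, seeks guarantees at a prescribed level. Multicalibration \cite{HKRR} does ask for one score that serves many groups, but there the true conditional probability is always a solution, so the existence question does not arise.

Our proofs use ideas from several other areas. The sufficiency argument follows the decomposition method for polymatroids \cite{Fujishige} and the monotonicity of maximizers on lattices \cite{Topkis}. The necessity argument reduces the problem to the link between order-preserving projections and sublattices \cite{NO}; we prove the case that we need. Retention is a competitive ratio in the sense of incremental maximization, which has been studied under a single growing cardinality or knapsack constraint \cite{HR,Disser}. Here $G$ budgets grow at unrelated rates while the costs fall. Proposition \ref{prop:e} applies randomized doubling \cite{CKNY}. The weights behind the constant $1/e$ are those of one-way trading \cite{EFKT} and of minimax regret pricing \cite{BS}; our contribution there is to embed that problem in two-group selection. Proposition \ref{prop:fs} adapts standard self-consistency arguments \cite{BR,pfilter} for conformal p-values \cite{Bates,JinCandes}, with nestedness as the only added ingredient.

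\section{Discussion}\label{sec:disc}

Whether fair selection can be expressed through one score without loss depends on the list of protected groups. If the list implies its own intersections and unions, isotonic regression gives an optimal R-value. If it does not, then for some populations the institution must either fix its error level in advance or accept extra indecisions.

Our optimality results concern the marginal FSR, as do those of \cite{Rava}. The lower bounds are worst-case statements that use closely spaced levels and very unequal masses, and we have not measured the loss on real data. Two constants remain undetermined. Our proof gives only $\kappa=1/43009$, so the bound $1/\Delta$ is the useful one for small tables; we know of no family with $\rho(\cG)<1/G$. We also do not know the best constant in Proposition \ref{prop:e}.

\newpage
\appendix
\numberwithin{equation}{section}
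\begin{center}\Large Supplementary Material\end{center}

Section \ref{app:pre} collects preliminaries. Section \ref{app:exist} proves Theorems \ref{thm:exist} and \ref{thm:iso}, Section \ref{app:price} proves Theorem \ref{thm:price} and Proposition \ref{prop:e}, and Sections \ref{app:blind} and \ref{app:fs} prove Theorem \ref{thm:blind} and Proposition \ref{prop:fs}. Masses in the constructions are left unnormalized, since \eqref{fair} is unaffected by scaling.

\section{Preliminaries}\label{app:pre}

Define the \emph{budget} of a set $g$ of cells and the \emph{cost} of a rule $x$ by
\[
B_g(\alpha)=\EE[(\alpha-\eta)_+;A\in g],\qquad C_g(x,\alpha)=\EE[x(\eta-\alpha)_+;A\in g].
\]
The budget is continuous, nondecreasing and convex in $\alpha$, with $B_g(0)=0$. The cost is nonincreasing in $\alpha$. The cost of a countable supremum of rules is at most the sum of their costs. A family $(x_\alpha)$ is \emph{nested} if it is pointwise nondecreasing in $\alpha$. We allow rules to depend on $T$, since averaging over $U$ preserves mass, cost, fairness and nestedness.

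\begin{lemma}\label{lem:basic}
(a) An $\alpha$-fair rule $\phi$ has $C_g(\phi,\alpha)\le B_g(\alpha)$ for every implied $g$. Conversely, if $C_g(x,\alpha)\le B_g(\alpha)$ for all $g\in\cG$, then $x\vee\II(\eta\le\alpha)$ is $\alpha$-fair.

(b) If $(\phi_\alpha)$ is nested and each $\phi_\alpha$ is $\alpha$-fair, then some R-value has $\PP(R\le\alpha)\ge|\phi_\alpha|$ for all $\alpha$. It is blind if the rules depend only on $X$.
\end{lemma}

\begin{proof}
Part (a) follows by splitting $\eta-\alpha$ into its positive and negative parts. For (b), let $R=\inf\{\alpha>0:U<\phi_\alpha\}$. Then $\PP(R\le\alpha\mid X,A)=\lim_{\beta\downarrow\alpha}\phi_\beta\ge\phi_\alpha$, and this limit is $\alpha$-fair by dominated convergence.
\end{proof}

\section{Proofs of Theorems \ref{thm:exist} and \ref{thm:iso}}\label{app:exist}

\subsection{Condition (ii) implies (iii)}

Merge cells that belong to exactly the same groups. We use the elementary fact that a subspace of $\mathbb R^\cA$ closed under pointwise products is spanned by the indicators of disjoint sets.

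Since $\one_g\one_h=\one_{g\cap h}\in K$, the span of $K$ is closed under products. The groups cover and separate the cells, so this span is $\mathbb R^\cA$. Thus $K$ is a full-dimensional polyhedral cone and is the intersection of its facet half-spaces.

Let $\langle z,\cdot\rangle\ge0$ be a facet inequality. The hyperplane $z^\perp$ is spanned by the group indicators that it contains. Let $\one_g$ and $\one_h$ be two of them. We have $\one_{g\cap h}+\one_{g\cup h}=\one_g+\one_h$, and both terms on the left lie in $K$. Hence both lie in $z^\perp$. So $z^\perp$ is closed under products. Having codimension one, it is of the form $\{p:p_a=0\}$ or $\{p:p_a=p_b\}$.

Therefore $K$ is defined by inequalities of the forms $p_a\ge0$ and $p_a\ge p_b$. It is closed under pointwise maxima and minima, which gives (iii). \qed

\subsection{Proof of Theorem \ref{thm:iso}, and (iii) implies (i)}

For a vector $z\in\mathbb R^\cA$ write $z(s)=\sum_{a\in s}z_a$. Since $z(g\cap h)+z(g\cup h)=z(g)+z(h)$, the maximizers of $z$ over $\cL$ are closed under intersection. Let $\Gamma(z)$ be the smallest maximizer. We claim that
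\begin{equation}\label{gamma}
a\in\Gamma(z)\iff\text{some $g\in\cL$ with $a\in g$ has $z(g\setminus h)>0$ for all $h\in\cL$ with $a\notin h$.}
\end{equation}
If $a\in\Gamma(z)$, take $g=\Gamma(z)$. Then $g\cap h$ is a proper subset of $g$, so $z(g\setminus h)=z(g)-z(g\cap h)>0$. If $a\notin\Gamma(z)$, take $h=\Gamma(z)$. Then $z(g\setminus h)=z(g\cup h)-z(h)\le0$ for every $g$. This proves \eqref{gamma}, and it shows that $\Gamma(z)$ is nondecreasing in $z$.

Fix $\alpha$ and let $z_t(s)=\EE[\eta-\alpha;A\in s,T\le t]$, which is continuous in $t$. Almost surely all the rates in \eqref{Rstar} are defined, because each set $g\setminus h$ there contains $A$. When $\err(s;t)$ is defined, it exceeds $\alpha$ exactly when $z_t(s)>0$. By \eqref{gamma},
\[
\phi^*:=\II(R^*\le\alpha)=\II\{A\notin\Gamma(z_T)\}\quad\text{almost surely.}
\]

Let $t_0=\PP(\eta\le\alpha)$. For $t\le t_0$ we have $z_t\le0$, so $\Gamma(z_t)=\emptyset$. For $t\ge t_0$ the vector $z_t$ is nondecreasing. Hence $\Gamma(z_t)$ runs through a chain $\emptyset=g_0\subsetneq\dots\subsetneq g_k$, with transitions at points $t_0\le s_1\le\dots\le s_k\le1$. Put $s_0=0$, $s_{k+1}=1$, $g_{k+1}=\cA$ and $H_i=g_i\setminus g_{i-1}$. Then $\phi^*=\II(T\le s_i)$ on $\{A\in H_i\}$, almost surely. By continuity, for $0\le i\le k$ the set $g_i$ maximizes $z_t$ for all $t\in[s_i,s_{i+1}]$.

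\emph{Fairness.} Let $h\in\cL$ and $1\le i\le k+1$. The set $g_{i-1}\cup(h\cap g_i)$ belongs to $\cL$, and $g_{i-1}$ maximizes $z_{s_i}$. Hence $z_{s_i}(h\cap H_i)\le0$. Summing over $i$ gives \eqref{fair} for $h$.

\emph{Optimality.} For $1\le i\le k$, both $g_{i-1}$ and $g_i$ maximize $z_{s_i}$, so $z_{s_i}(H_i)=0$. Since $\phi^*=1$ on $\{\eta\le\alpha\}$, it follows that $C_{g_i}(\phi^*,\alpha)=B_{g_i}(\alpha)$ for $0\le i\le k$. Now let $\phi$ be $\alpha$-fair and $t\in[s_i,s_{i+1}]$. As $g_i$ is implied, Lemma \ref{lem:basic} gives
\begin{align*}
\EE[\phi(\eta-\alpha)_+;T\le t]&\le B_{g_i}(\alpha)+\EE[(\eta-\alpha)_+;A\notin g_i,T\le t]\\
&=\EE[\phi^*(\eta-\alpha)_+;T\le t].
\end{align*}
Each event $\{\eta\le\alpha+u\}$ almost surely equals some $\{T\le t\}$, and
\[
\EE[\phi;\eta>\alpha]=\int_0^\infty\EE[\phi(\eta-\alpha)_+;\eta\le\alpha+u]\,u^{-2}\,du .
\]
Thus $\EE[\phi;\eta>\alpha]\le\EE[\phi^*;\eta>\alpha]$, and so $|\phi|\le|\phi^*|$. \qed

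\subsection{Condition (i) implies (ii)}

Suppose that (ii) fails for the groups $g$ and $h$. Let $\Pi$ be the Euclidean projection onto $K$.

\emph{Step 1: $\Pi$ does not preserve the coordinatewise order.} Suppose that it did. For $r=\one_{g\cup h}$ we would have $\Pi r\ge\one_g\vee\one_h=r\ge0$. Since $\|\Pi r\|\le\|r\|$, this forces $\Pi r=r$. For $r=\one_{g\cap h}$ we would have $\Pi r\le r$, so $\one_g-\Pi r\ge\one_g-r\ge0$. Since $\|\one_g-\Pi r\|\le\|\one_g-r\|$, again $\Pi r=r$. Both sets would be implied, a contradiction.

There are therefore vectors $u\ge u'$ whose projections $p=\Pi u$ and $p'=\Pi u'$ satisfy $p_{a_0}<p'_{a_0}$ in some cell $a_0$. By continuity we may take $u_a>u'_a$ for all $a$. Put $z=u-p$ and $z'=u'-p'$. The characterization of projections onto a convex cone gives
\begin{equation}\label{moreau}
z(s)\le0\ \text{ and }\ z'(s)\le0\ \text{ for all }s\in\cG,\qquad\langle p,z\rangle=\langle p',z'\rangle=0 .
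\end{equation}

\emph{Step 2: a distribution for which $p$ and $p'$ are Lagrange multipliers.} Fix $\alpha\in(0,1/2)$ and let $\bar p_a=(p_a+p'_a)/2$. After multiplying $u$ and $u'$ by a large constant, we have $\alpha+1/\bar p_a<1/2$ whenever $p_a\ne p_a'$. Let $\alpha'=\alpha+\varepsilon$. Cell $a$ receives the following atoms.
\begin{itemize}
\item A \emph{marginal} atom of mass $w_a=\bar p_a|p_a-p'_a|$ at $\eta=\alpha+1/\bar p_a$. It is omitted if $p_a=p_a'$.
\item A \emph{base} atom of mass $W_a=(u_a-u'_a)/\varepsilon-w_a\II(p_a>p'_a)$ at $\eta=\alpha+\beta_a/W_a$, where $\beta_a=z_a-(p'_a-p_a)_+$.
\end{itemize}
As $\varepsilon\to0$, $W_a\to\infty$ and the base atoms tend to $\alpha$. So for small $\varepsilon$ this is a valid distribution. Consider the rules
\[
\phi^*=\II\{p_A(\eta-\alpha)<1\},\qquad\phi'=\II\{p'_A(\eta-\alpha')<1\}.
\]
For small $\varepsilon$, no atom lies on the boundary of either rule, and both select every base atom. The marginal atom is selected by $\phi^*$ exactly when $p_a<p'_a$, and by $\phi'$ exactly when $p_a>p'_a$. Hence
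\begin{align*}
\EE[\phi^*(\eta-\alpha);A=a]&=\beta_a+(p'_a-p_a)_+=z_a,\\
\EE[\phi'(\eta-\alpha');A=a]&=\beta_a-\varepsilon W_a+(p_a-p'_a)_+-\varepsilon w_a\II(p_a>p'_a)\\
&=z_a+(p_a-p'_a)-(u_a-u'_a)=z'_a .
\end{align*}
By \eqref{moreau}, $\phi^*$ is $\alpha$-fair and $\phi'$ is $\alpha'$-fair.

\emph{Step 3: uniqueness.} Since $p\in K$, every $\alpha$-fair $\phi$ satisfies
\[
|\phi|\le\EE[\phi\{1-p_A(\eta-\alpha)\}]\le\EE[\phi^*\{1-p_A(\eta-\alpha)\}]=|\phi^*|-\langle p,z\rangle=|\phi^*| .
\]
The second inequality is strict unless $\phi=\phi^*$ almost surely. So $\phi^*$ is the unique optimum at $\alpha$, and likewise $\phi'$ is the unique optimum at $\alpha'$. The marginal atom of $a_0$ is selected at $\alpha$ but not at $\alpha'$. No R-value is optimal at both levels. \qed

\section{Proofs of Theorem \ref{thm:price} and Proposition \ref{prop:e}}\label{app:price}

Write $b_a(\alpha)=\min\{B_g(\alpha):a\in g\in\cG\}$.

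\subsection{The bound $\rho(\cG)\ge1/\Delta$}

Let $t_a(\alpha)$ be the largest $t\le1$ with $\EE[(\eta-\alpha)_+;A=a,T\le t]\le b_a(\alpha)$. The family $\psi_\alpha=\II\{T\le t_A(\alpha)\}$ is nested. In each cell $a$, the rule $\psi_\alpha$ takes the cheapest individuals first, so it has the largest mass among rules of cost at most $b_a(\alpha)$ there. Every $\alpha$-fair rule is such a rule, so $|\psi_\alpha|\ge D(\alpha)$. Also $C_g(\psi_\alpha/\Delta,\alpha)\le B_g(\alpha)$ for all $g\in\cG$. Lemma \ref{lem:basic} completes the proof. \qed

\subsection{A key lemma for fixed budgets}

For the bound $\kappa/G$ we will cut the range of levels into intervals on which budgets vary by a limited factor. Many intervals share the same budgets. The next lemma therefore allows a large cost during an interval, but leaves only a small cost at its end.

\begin{lemma}\label{lem:key}
Let $M\ge2$ and $b,\bar\tau>0$. Let $\cA'\subseteq\cA$, and let $\cG'$ consist of the groups that meet $\cA'$. Suppose that $\beta_g\ge b$ for $g\in\cG'$ and that $\sum_{g\in\cG'}\beta_g\le M^7b$. Then there is a nested family $(y_\alpha)$ supported on $\cA'$ with the following properties.
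\begin{enumerate}
\item[(a)] For $g\in\cG'$, $C_g(y_\alpha,\alpha)\le20M^2\beta_g$ for all $\alpha$, and $C_g(y_\alpha,\alpha)\le16\beta_g$ for $\alpha\ge\bar\tau$.
\item[(b)] If $\alpha\le\bar\tau$ and a rule $x$ supported on $\cA'$ has $C_g(x,\alpha)\le\beta_g$ for all $g\in\cG'$, then $|y_\alpha|\ge|x|/32$.
\end{enumerate}
\end{lemma}

\begin{proof}
All rules here are supported on $\cA'$, and $g$ ranges over $\cG'$. Call $y$ \emph{$H$-spread} if $\EE[y;A\in g]\le H\beta_g|y|$ for all $g$. Since $\EE[y;A\in g]\le|y|\le\sum_g\EE[y;A\in g]$, the least such $H$ for a nonzero rule lies in $[M^{-7}/b,\,1/b]$. Let $\mathcal H=\{M^{-i}/b:0\le i\le7\}$.

\emph{Construction.} Fix $H\in\mathcal H$. Let $m_H$ be the largest mass of an $H$-spread rule with $C_g(y,\bar\tau)\le\beta_g$ for all $g$. Discard $H$ if $m_H=0$. For each $m\in\{m_H,m_H/2,m_H/4,\dots\}$, let $\tau_{H,m}$ be the least $\tau\in[0,\bar\tau]$ at which some $H$-spread rule $y$ of mass $m$ satisfies
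\[
C_g(y,\tau)\le\beta_g\,m/m_H\quad\text{for all }g,
\]
and let $y_{H,m}$ be such a rule. Scaling rules down shows that $\tau=\bar\tau$ is feasible and that $\tau_{H,m}$ is nondecreasing in $m$. The extrema are attained by weak$^*$ compactness and the uniform continuity of costs in $\tau$.

Say that $(H,m)$ is \emph{released} at $\alpha$ if $mH(\tau_{H,m}-\alpha)_+\le M^2$. Let $y_\alpha$ be the supremum of the rules $y_{H,m}$ released at $\alpha$, or zero if there are none. This family is nested.

\emph{Proof of (a).} Since $(\eta-\alpha)_+\le(\eta-\tau)_++(\tau-\alpha)_+$,
\[
C_g(y_{H,m},\alpha)\le\beta_g\{m/m_H+mH(\tau_{H,m}-\alpha)_+\}.
\]
Fix $H$ and sum over the released $m$. The first terms in braces sum to at most $2$. The second term is at most $M^2$ for the largest released $m$, and it at least halves whenever $m$ halves. So the second terms sum to at most $2M^2$, and they vanish if $\alpha\ge\bar\tau$. There are at most eight values of $H$, and $8(2+2M^2)\le20M^2$.

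\emph{Proof of (b).} Let $v=|x|>0$. We have $\EE[x(\eta-\alpha)_+]\le\sum_g\beta_g\le M^7b$. By Markov's inequality, at least half of the mass of $x$ has $(\eta-\alpha)_+\le M^8b/v$. Split this range into the eight bands
\[
[0,Mb/v]\qquad\text{and}\qquad(M^{i-1}b/v,\ M^ib/v],\quad 2\le i\le8 .
\]
The restriction $x'$ of $x$ to one of the bands has mass $m'\ge v/16$. Let $u$ be the upper end of that band. Then
\[
u\,\EE[x';A\in g]\le M\beta_g\quad\text{for all }g.
\]
For the first band this holds because $uv=Mb$. For the others it holds because $(u/M)\EE[x';A\in g]\le C_g(x,\alpha)$. Rounding up to $\mathcal H$, we find that $x'$ is $H$-spread for some $H\in\mathcal H$ with $H\le M^2/(um')$.

Since $C_g(x',\bar\tau)\le C_g(x,\alpha)\le\beta_g$, we have $m'\le m_H$. Choose $m=m_H2^{-j}$ in $(m'/2,m']$. The rule $(m/m')x'$ has zero cost at level $\alpha+u$, so $\tau_{H,m}\le\min(\bar\tau,\alpha+u)$. Hence $mH(\tau_{H,m}-\alpha)_+\le m'Hu\le M^2$. So $(H,m)$ is released at $\alpha$, and $|y_\alpha|\ge m\ge v/32$.
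\end{proof}

\subsection{The bound $\rho(\cG)\ge\kappa/G$}

Everyone can be selected at $\alpha\ge1/2$, so consider $\alpha\in(0,1/2)$. Put $M=\max(2,G^{1/3})$, so that $G\le M^3\le8G$. For $k\in\mathbb Z$, say that cell $a$ has \emph{scale} $k$ at $\alpha$ if $M^k\le b_a(\alpha)<M^{k+1}$. Define the truncated budgets
\[
B^k_g(\alpha)=\min\{B_g(\alpha),M^{k+4}\}\,\II\{B_g(\alpha)\ge M^k\}.
\]
Among the $k$ with $M^k\le B_g(\alpha)$, the four largest contribute at most $B_g(\alpha)$ each, and the rest form a geometric series. Therefore
\begin{equation}\label{six}
\sum_{k\in\mathbb Z}B_g^k(\alpha)\le6B_g(\alpha).
\end{equation}

\emph{Construction.} Fix $k$. The indicators $\II\{B_g(\alpha)\ge M^{k+i}\}$, for $g\in\cG$ and $0\le i\le3$, are monotone in $\alpha$. They cut $(0,1/2)$ into at most $4G+1$ intervals on which they are all constant. Let $I$ be one of these intervals, with right endpoint $\bar\tau$. The set $\cA'$ of cells of scale $k$ is constant on $I$. For each group $g$ meeting $\cA'$, let $\beta_g=B_g^k(\bar\tau)\in[M^k,M^{k+4}]$. By the choice of $I$ and the continuity of $B_g$,
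\begin{equation}\label{drift}
B_g^k(\alpha)\le\beta_g\le MB_g^k(\alpha)\ \text{ for }\alpha\in I,\qquad\beta_g\le B_g^k(\alpha)\ \text{ for }\alpha\ge\bar\tau .
\end{equation}
Since $G\le M^3$, Lemma \ref{lem:key} applies with $b=M^k$. Let $y^{k,I}_\alpha$ be the resulting family, set to zero for $\alpha$ to the left of $I$. Define the nested family $x_\alpha=\sup_{k,I}y_\alpha^{k,I}$.

\emph{Cost.} Fix $\alpha$. For each $k$, at most $4G$ intervals lie to the left of $\alpha$, and one contains it. Lemma \ref{lem:key}(a), \eqref{drift} and \eqref{six} give
\[
C_g(x_\alpha,\alpha)\le\sum_k(64G+20M^3)B_g^k(\alpha)\le1344\,G\,B_g(\alpha).
\]
Hence $\phi_\alpha=\II(\eta\le\alpha)\vee\{x_\alpha/(1344G)\}$ is nested and $\alpha$-fair.

\emph{Mass.} Let $\phi$ be optimal at $\alpha$, and let $x^k$ be the restriction of $\phi\,\II(\eta>\alpha)$ to the cells of scale $k$. In a cell with $b_a(\alpha)=0$, the rule $\phi$ selects nobody with $\eta>\alpha$. So
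\[
D(\alpha)=\PP(\eta\le\alpha)+\sum_k|x^k| .
\]
Each cell of scale $k$ lies in a group with budget below $M^{k+1}$. Summing over these groups gives $\EE[x^k(\eta-\alpha)_+]\le GM^{k+1}\le M^{k+4}$. Thus $C_g(x^k,\alpha)\le B^k_g(\alpha)$ for all $g$.

Let $I$ be the interval for $k$ that contains $\alpha$. By \eqref{drift} and Lemma \ref{lem:key}(b), $|y_\alpha^{k,I}|\ge|x^k|/32$. For different $k$ these rules are supported on disjoint sets of cells. Therefore
\[
D(\alpha)\le\PP(\eta\le\alpha)+32|x_\alpha|\le(1+43008\,G)\,|\phi_\alpha| .
\]
Lemma \ref{lem:basic}(b) gives the bound with $\kappa=1/43009$. This completes the proof of part (a). \qed

\subsection{Proof of parts (b) and (c)}

\begin{lemma}\label{lem:ladder}
Let $a_1,\dots,a_\ell,a'_2,\dots,a'_\ell$ be distinct cells such that:
\begin{enumerate}
\item[(1)] some group contains every $a_k$ and no $a_k'$;
\item[(2)] for each $k\ge2$, some group contains $a_k$, $a'_k$ and no other listed cell;
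\item[(3)] for each $k\ge2$, every group containing $a_k$ contains $a_1$ or $a'_k$.
\end{enumerate}
Then $\rho(\cG)\le1/\ell$.
\end{lemma}

\begin{proof}
For small $\varepsilon>0$, take the levels $\alpha_k=1/4-\varepsilon^{2k}$ and the following atoms.
\begin{center}
\begin{tabular}{lccc}
\toprule
Atom & Cell & Mass & $\eta$\\
\midrule
$F$ & $a_1$ & $4$ & $0$\\
$I_k$, $1\le k\le\ell$ & $a_k$ & $\varepsilon^{1-2k}$ & $1/4+\varepsilon^{2k-1}$\\
$J_k$, $2\le k\le\ell$ & $a'_k$ & $2\varepsilon^{2-2k}$ & $1/4-\varepsilon^{2k-2}/2$\\
\bottomrule
\end{tabular}
\end{center}
At level $\alpha_k$, the atom $I_k$ costs $1+\varepsilon$, while $F$ and $J_k$ each supply a budget of at least $1-4\varepsilon^2$. Select $F$, the atom $J_k$ if $k\ge2$, and a fraction $(1-4\varepsilon^2)/(1+\varepsilon)$ of $I_k$. By (3) this rule is $\alpha_k$-fair, so
\[
D(\alpha_k)\ge\{1-O(\varepsilon)\}\,\varepsilon^{1-2k}.
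\]

Let $R$ be any R-value, and let $x_k$ be the fraction of $I_k$ that it selects at $\alpha_k$. For $j>k$, both $I_j$ and $J_j$ have $\eta>\alpha_k$. By (2), no part of them is selected at $\alpha_k$. Hence
\[
\PP(R\le\alpha_k)\le\{x_k+O(\varepsilon)\}\,\varepsilon^{1-2k}.
\]
At level $\alpha_\ell$, all the fractions $x_k$ are still selected, each $I_k$ costs at least $1$, and the group in (1) has budget at most $1$. So $\sum_kx_k\le1$, and some $x_k$ is at most $1/\ell$. The $O(\varepsilon)$ terms do not depend on $R$, and letting $\varepsilon\to0$ proves the lemma.
\end{proof}

For (b), take $\ell=G$, with the groups $\{a_1,\dots,a_G\}$ and $\{a_k,a'_k\}$ for $2\le k\le G$. The lemma applies and $\Delta=G$, so $\rho(\cG)=1/G$.

For (c), let $c_1=(1,\dots,1)$ be a vector of values for attributes $2,\dots,d$. Let $c_2,\dots,c_\ell$ be the vectors that differ from it in exactly one coordinate, so that $\ell=1+\sum_{i\ge2}(r_i-1)$. Put $a_k=(1,c_k)$ and $a'_k=(2,c_k)$. The first category of attribute $1$ gives (1). The category that distinguishes $c_k$ from $c_1$ gives (2). Condition (3) holds because $a_k$ agrees with $a_1$ in attribute $1$ and with $a_k'$ in all the others. Hence $\rho(\cG)\le1/\ell$. Moreover,
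\[
2\ell-G=2-r_1+\sum_{i\ge2}(r_i-2)\ge r_2-r_1\ge0 .
\]
When $d=2$ we have $\ell=\Delta=r_2$, so the upper and lower bounds agree. \qed

\subsection{Proof of Proposition \ref{prop:e}}

Within a cell, replacing a rule by a cutoff in $T$ with the same mass cannot increase its expected number of errors. So at each level $\beta$ there is an optimal rule of the form $\phi_\beta=\II\{T\le t_A(\beta)\}$. Taking the lexicographically largest optimal vector of cutoffs makes it measurable in $\beta$. Define the nested family
\[
x_\gamma=\int_0^1\sup\{\phi_{e^{k+u}}:k\in\mathbb Z,\ e^{k+u}\le\gamma\}\,du .
\]
For $\beta\le\gamma$, the convexity of $B_g$ gives $C_g(\phi_\beta,\gamma)\le B_g(\beta)\le(\beta/\gamma)B_g(\gamma)$. Hence
\[
C_g(x_\gamma,\gamma)\le\frac{B_g(\gamma)}{\gamma}\int_{-\infty}^{\log\gamma}e^s\,ds=B_g(\gamma).
\]
For every $u$, some $e^{k+u}$ lies in $(\gamma/e,\gamma]$, so $|x_\gamma|\ge D(\gamma/e)$. Now apply Lemma \ref{lem:basic}. \qed

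\section{Proof of Theorem \ref{thm:blind}}\label{app:blind}

Fix $n\ge2$ and let $v_k=e^{-1+k/n}$ for $0\le k\le n$. All rules in this section depend only on $X$.

\subsection{Upper bound}

For $1\le k\le n$ let $\alpha_k=\inf\{\alpha:D^\circ(\alpha)\ge v_k\}$. By weak$^*$ compactness, some rule $\psi_k$ of mass at least $v_k$ is $\alpha$-fair for every $\alpha\ge\alpha_k$. The family
\[
\phi_\alpha=\frac1n\sum_{k:\,\alpha_k\le\alpha}\psi_k
\]
is nested and $\alpha$-fair. Suppose that $D^\circ(\alpha)\ge v_0$, and let $j$ be the largest index with $v_j\le D^\circ(\alpha)$. Since $v_k-v_{k-1}\le v_k/n\le1/n$,
\[
|\phi_\alpha|\ge\frac1n\sum_{k=1}^jv_k\ge v_j-v_0\ge D^\circ(\alpha)-\frac1n-\frac1e .
\]
The final bound is trivial if $D^\circ(\alpha)<v_0$. Apply Lemma \ref{lem:basic}(b) and let $n\to\infty$.

\subsection{Lower bound}

Let $X$ take the values $F,J_1,\dots,J_n,Q$, and let $\delta=\varepsilon^{2n}$. The table gives the mass and the error probability of each group at each value.
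\begin{center}
\begin{tabular}{lcccc}
\toprule
&\multicolumn{2}{c}{Group 1}&\multicolumn{2}{c}{Group 2}\\
$X$ & Mass & $\eta$ & Mass & $\eta$\\
\midrule
$F$ & $4\delta$ & $0$ & $0$ & --\\
$J_k$ & $\delta\varepsilon^{1-2k}$ & $1/4+\varepsilon^{2k-1}$ & $4\varepsilon v_k$ & $0$\\
$Q$ & $0$ & -- & $1$ & $1/4+\varepsilon$\\
\bottomrule
\end{tabular}
\end{center}
For small $\varepsilon$ everyone is eligible. With $n$ fixed, the mass outside $Q$ is $O(\varepsilon)$. Take the levels $\alpha_j=1/4-\varepsilon^{2j}$ for $1\le j\le n$. A rule that selects fractions $f$ of $F$, $x_k$ of $J_k$ and $y$ of $Q$ is $\alpha_j$-fair exactly when
\begin{equation}\label{blindcon}
\sum_kx_k(1+\varepsilon^{2j-2k+1})\le4\alpha_jf
\qquad\text{and}\qquad
y(1+\varepsilon^{2j-1})\le4\alpha_j\sum_kx_kv_k .
\end{equation}
Taking $f=1$, $x_j=4\alpha_j/(1+\varepsilon)$ and $x_k=0$ for $k\ne j$ shows that $D^\circ(\alpha_j)\ge v_j-O(\varepsilon)$.

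Now let $R$ be a blind R-value, and let $\xi_k=\PP(R\le\alpha_n\mid X=J_k)$. The first constraint in \eqref{blindcon}, at $j=n$, gives $\sum_k\xi_k\le1$. At level $\alpha_j$, the same constraint forces $x_k\le\varepsilon$ for $k>j$, while nestedness gives $x_k\le\xi_k$. The second constraint then yields
\begin{equation}\label{Sj}
\PP(R\le\alpha_j)\le S_j+O(\varepsilon),\qquad S_j=\sum_{k\le j}\xi_kv_k .
\end{equation}
Let $r=\sup_\alpha\{D^\circ(\alpha)-\PP(R\le\alpha)\}$, so that $S_j\ge v_j-r-O(\varepsilon)$ for all $j$. Summation by parts gives
\begin{align*}
1\ge\sum_k\xi_k&=\sum_{j<n}S_j\Big(\frac1{v_j}-\frac1{v_{j+1}}\Big)+\frac{S_n}{v_n}\\
&\ge(n-1)(1-e^{-1/n})+1-\frac{r+O(\varepsilon)}{v_1}.
\end{align*}
Thus $r\ge v_1(n-1)(1-e^{-1/n})-O(\varepsilon)$, uniformly in $R$. Letting $\varepsilon\to0$ and then $n\to\infty$ gives $1/e$.

For the last claim, use the same construction with $v_k=n^{k-n}$. Some $\xi_j$ is at most $1/n$, and for that $j$ we have $S_j\le2v_j/n$. By \eqref{Sj}, $\PP(R\le\alpha_j)/D^\circ(\alpha_j)\le2/n+O(\varepsilon)$. \qed

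\section{Proof of Proposition \ref{prop:fs}}\label{app:fs}

\emph{Part (a).} Fix $\alpha$, $g$, a cell $a\in g$ and $j\in\cD_a^{test}$. Condition on the training data, the cell memberships, all observations outside $\cD_a^{cal}\cup\{j\}$, and the unordered collection of the $n_a+1$ observations inside it. Then $j$ is equally likely to be any member of that collection.

List the members with $Y\ne c$ in decreasing order of score, and consider the configuration in which $j$ is the $l$th of them. In it, $p_j\ge l/(n_a+1)$. As $l$ increases, $p_j$ cannot decrease and $j$ can only lose eligibility. No other p-value can decrease either, because a calibration error is replaced by one with a score at least as high. The largest admissible chain therefore shrinks. So $N_l$, the value of $|\hat\cS_\alpha\cap\cD_g^{test}|$ in configuration $l$, is nonincreasing in $l$.

If $j$ is selected in none of these configurations, it contributes nothing to the FSR. Otherwise let $l^*$ be the largest $l$ for which $j\in\hat\cS_\alpha$. By \eqref{adm}, the conditional contribution of $j$ is
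\[
\frac1{n_a+1}\sum_{l:\,j\in\hat\cS_\alpha}\frac1{N_l}\le\frac{l^*}{(n_a+1)N_{l^*}}\le\frac{\theta_{g,a}(\alpha)}{m_a}.
\]
Summing over $j\in\cD_a^{test}$ and $a\in g$ gives at most $\alpha$.

\emph{Part (b).} Let $m=\sum_am_a$ and $\cS_\alpha=\{j:\hat S_j>s_{A_j}(\alpha)\}$. This is an increasing chain of sets of eligible individuals. By the law of large numbers,
\[
|\cS_\alpha\cap\cD_g^{test}|/m\to\PP\{A\in g,\ \hat S>s_A(\alpha)\}
\]
in probability. Likewise, uniformly over $j\in\cS_\alpha\cap\cD_a^{test}$,
\[
m_ap_j/m\le\PP\{A=a,\ \hat S>s_a(\alpha),\ Y\ne c\}+o_P(1).
\]
There are finitely many triples $(g,a,\alpha)$, and the assumed inequalities are strict. So with probability tending to one the chain is admissible, and it is then contained in $(\hat\cS_\alpha)$. \qed

\end{document}
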